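# Simultaneous Games on Attack–Defense Trees with Costs and Probabilities Are EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Attack–defense trees are commonly decorated with costs and success probabilities. We study the game in which both players simultaneously choose and pay for a set of basic actions, each of which then succeeds independently. We show that deciding whether its value reaches a given threshold is EXP-complete. This holds even if no action is repeated, all costs are 0 or 1, all probabilities are 1/2 or 1, and the attacker's gain is written in unary. It follows, unconditionally, that no polynomial-time translation into two-player zero-sum extensive form games with perfect recall preserves the value. With only one of the two attributes, and no repeated action, the game is solvable in polynomial time.

## 1 Introduction

An attack–defense tree [15] refines a security goal into basic actions and records which actions counter which. Kordy, Mauw, Melissen and Schweitzer [14] showed that, for satisfiability, these trees correspond to binary zero-sum extensive form games. Their aim was to bring the methods of game theory to attack modeling. They proposed to extend the correspondence to costs and gains, to non-zero-sum payoffs, and to imperfect information.

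One basic model contains all three extensions. Each action has a cost and a success probability, and the attacker earns a gain if he reaches his goal, as in multi-parameter attack trees [11]. Each player chooses a set of actions without seeing the choice of the other. Strategic games on defense trees were considered in [3]. Later work computes Pareto fronts of cost and probability [1], or of the two players' costs when the attacker observes the defense [4]. In related network models, NP-hardness is known for best responses and Stackelberg strategies [16] and for optimal adaptive attacks [19]. To our knowledge, the complexity of the simultaneous game on a tree has remained undetermined.

Our main result is that this game is EXP-complete, even without repeated actions. We give polynomial-time mappings in both directions between such trees and zero-sum games whose payoffs are computed by arbitrary Boolean circuits. The mappings preserve whether a payoff threshold can be guaranteed. Hardness already holds for a conjunction of two-way choices with a single layer of countermeasures. It also holds for checking whether a given deterministic defense is optimal. Since P ≠ EXP, the correspondence of [14] has no efficient value-preserving extension to this model, even if the target games may use chance moves and imperfect information with perfect recall.

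EXP-completeness is known for games given by circuits [7], by Boolean formulas [9], and for Colonel Blotto games with general succinctly described payoffs [2]. In those results the payoff description carries out the computation. A tree without repeated actions is monotone in each player's choices and reads each choice once, so it cannot even compare two bits chosen by the same player. We place the computation in the *correlations* of the attacker's mixed strategy. Costs and probabilities are tuned so that the defender profits whenever certain marginals of that strategy differ from prescribed ones.

Both attributes are needed. Without costs, the value is computed bottom-up. When all actions are certain, it is the optimum of a minimum-cost flow problem. The latter fact adapts the network interdiction arguments of Washburn and Wood [20] and of Dahan, Amin and Jaillet [5].

Section 2 introduces the two kinds of games. Section 3 maps circuit games to trees and derives the hardness results. Section 4 treats the opposite direction and the tractable cases. The proofs are collected in the appendix.

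## 2 Preliminaries

### 2.1 Attack–Defense Trees with Costs and Probabilities

We use the term notation of [14]. The players are the proponent $\mathrm p$ (he) and the opponent $\mathrm o$ (she).

**Definition 1.** An *ADTerm* of type $\tau\in\{\mathrm p,\mathrm o\}$ is one of the following:

- a basic action of player $\tau$;
- $\vee^\tau(t_1,\dots,t_k)$ or $\wedge^\tau(t_1,\dots,t_k)$, where $k\ge1$ and all $t_i$ have type $\tau$;
- $\mathrm c^\tau(t_1,t_2)$, where $t_1$ has type $\tau$ and $t_2$ has the other type.

Given truth values for the basic actions, $\vee$ and $\wedge$ are evaluated as usual, and $\mathrm c^\tau(t_1,t_2)$ as $t_1\wedge\neg t_2$. The proponent is *successful* in a true term of type $\mathrm p$ and in a false term of type $\mathrm o$.

**Definition 2.** A *decorated ADTerm* is an ADTerm $t$ in which no basic action occurs twice, together with a rational gain $G>0$ and, for each action $b$, rationals $\mathrm{cost}(b)\ge0$ and $\mathrm{pr}(b)\in[0,1]$. An action is *certain* if $\mathrm{pr}(b)=1$.

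A *plan* of a player is a set of that player's actions. Its cost is the sum of their costs. Under plans $X$ of $\mathrm p$ and $Y$ of $\mathrm o$, each $b\in X\cup Y$ is true independently with probability $\mathrm{pr}(b)$, and all other actions are false. Let $\mathrm{succ}(X,Y)$ be the probability that the proponent is successful. He maximizes, and the opponent minimizes,
$$U(X,Y)=G\cdot\mathrm{succ}(X,Y)-\mathrm{cost}(X)+\mathrm{cost}(Y).$$
The value of this simultaneous game in mixed strategies is $\mathrm{val}(t)$.

This definition also covers the non-zero-sum game with payoffs $G\cdot\mathrm{succ}-\mathrm{cost}(X)$ and $-L\cdot\mathrm{succ}-\mathrm{cost}(Y)$, where $L>0$ is the opponent's loss. That game has the same best responses, and hence the same Nash equilibria, as $U$ with the opponent's costs multiplied by $G/L$. It is strategically zero-sum in the sense of [17].

*Example 1.* Let $t=\mathrm c^{\mathrm p}(a,d)$ with certain actions, $G=4$, $\mathrm{cost}(a)=1$ and $\mathrm{cost}(d)=2$. In equilibrium, $a$ is chosen with probability $1/2$ and $d$ with probability $3/4$. The value is $3/2$.

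### 2.2 Succinct Zero-Sum Games

**Definition 3.** A *circuit game* is a Boolean circuit $C\colon\{0,1\}^n\times\{0,1\}^n\to\{0,1\}$. Its value is
$$\mathrm{val}(C)=\max_\lambda\min_y\sum_x\lambda(x)C(x,y),$$
where $\lambda$ ranges over the distributions on $\{0,1\}^n$.

We use three published results. The third is needed only for Corollary 2(a).

- **Fact 1** [7, 9]. Given $C$ and a rational $\theta\in(0,1]$, deciding whether $\mathrm{val}(C)\ge\theta$ is EXP-complete.
- **Fact 2** [13]. The value of an explicitly given two-player zero-sum extensive form game with chance moves and perfect recall is computable in polynomial time.
- **Fact 3** [12]. Every language in EXP has a one-round multi-prover proof with a polynomial-time verifier and perfect completeness, with the following soundness property. For some polynomial $\nu$, every $2^{-\nu(N)}$-no-signaling strategy makes the verifier accept a non-member of length $N$ with probability at most $1/2$.

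In Fact 3, a strategy assigns a distribution of answer tuples to each query tuple. It is *$\delta$-no-signaling* if, whenever two query tuples agree on a set of provers, the two distributions of these provers' answers are within total variation distance $\delta$.

## 3 From Games to ADTerms

We first express a circuit game as a question about marginal distributions, and then turn that question into a decorated ADTerm. We write $[\cdot]$ for the indicator of a condition.

**Definition 4.** A *marginal system* consists of Boolean variables and a list of *constraints* $(B,\pi)$, where $B$ is a set of variables and $\pi$ is a distribution on $\{0,1\}^B$. Three constraints are *blocks*: their sets $B_1,B_2,B_3$ are arbitrary, possibly empty, and their distributions are uniform. The others are *local*, and are given by tables of rationals. The *width* is the largest size of a local set.

A *$\delta$-solution* is a joint distribution of all variables whose marginal on each $B$ is within total variation distance $\delta$ of $\pi$. A *solution* is a $0$-solution.

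Consistency of small marginals is a classical NP-complete problem [18], and margins of large tables can encode linear programs [6]. Here the three blocks will express exponentially many linear equations, while the local constraints evaluate a circuit.

The distribution of the wires of that circuit is not known in advance, so it cannot be prescribed directly. We therefore split each wire into two random shares, as in private circuits [10].

**Definition 5.** Let $\Phi$ be a circuit of NAND gates. By duplicating wires, we assume that each gate reads two distinct wires. Each input wire is either *free*, or *tied* to a variable whose one-bit distribution is specified. Introduce variables $g^0,g^1$ for every wire $g$. The list $\mathcal L(\Phi)$ consists of the following local constraints, each on at most four variables.

1. For an input $g$ tied to $x$: the variable $x$ has its specified distribution, $g^0$ is uniform and independent of $x$, and $g^1=g^0\oplus x$.
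2. For a gate $g$ reading $h$ and $\bar h$: put $\zeta_0=g^0$ and $\zeta_4=g^1$, take new variables $\zeta_1,\zeta_2,\zeta_3$, and enumerate $\{0,1\}^2$ as $(i_l,j_l)$, $1\le l\le4$. For each $l$, the triple $(\zeta_{l-1},h^{i_l},\bar h^{j_l})$ is uniform and
$$\zeta_l=\zeta_{l-1}\oplus h^{i_l}\bar h^{j_l}\oplus[l=4].$$
3. For the output $g$: the variable $g^0$ is uniform and $g^1=g^0\oplus1$.

**Lemma 1.** *(a) Every distribution of inputs that has the specified one-bit marginals and always satisfies $\Phi$ extends to a distribution satisfying $\mathcal L(\Phi)$.*

*(b) Suppose that $\mathcal L(\Phi)$ has at most $r$ constraints, each satisfied within distance $\delta$. Then $\Phi$ is true with probability at least $1-r\delta$, where a free input $g$ is read as $g^0\oplus g^1$.*

We now encode a strategy in a circuit game as the distribution of a string $u$ conditioned on a bit $e$ being 1. A second bit $z$ certifies its payoff.

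**Definition 6.** Let $C$ be a circuit game, let $\theta\in(0,1]$ be rational, and put $M=2^n$. The system $\mathcal M(C,\theta)$ has $n$-bit strings $u,v,v',v''$ and bits $e,z$ as variables. Its blocks are $(u,v)$, $(u,v')$ and $v''$. Its local constraints are
$$\Pr[e=1]=1/M,\qquad\Pr[z=1]=\theta/M,$$
together with $\mathcal L(\Phi)$ and its variables. Here $\Phi$ has all inputs tied and checks that
$$v'\equiv v+e,\qquad v''\equiv v+z\pmod M,\qquad z\le e\cdot C(u,v).$$

The pairs $(u,v)$ and $(u,v+e)$ can both be uniform only if the probability of $e=1$ given $(u,v)$ does not depend on $v$. So the encoded strategy cannot react to the column $v$. In the same way, the third block forces $z$ to certify the same payoff against every column.

**Lemma 2.** *The distributions of $u$ given $e=1$ under solutions of $\mathcal M(C,\theta)$ are exactly the strategies that guarantee $\theta$ in $C$. If the system has $r$ constraints and a $\delta$-solution, then $\mathrm{val}(C)\ge\theta-5(r+2)M^4\delta$.*

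Our trees require one further property. Call a distribution *pairwise uniform* if every set of at most two of its variables is uniformly distributed.

Given a system of width at most 4, replace every variable by three *shares*. Replace each $\pi$ by the distribution obtained by sampling from $\pi$ and independently splitting each bit into a uniformly random triple with that XOR. We call the result a *shared system*. It has width at most 12, its blocks remain uniform, and all its prescribed distributions are pairwise uniform. Splitting turns a solution of the original system into a pairwise uniform solution of the shared one. Taking XORs turns a $\delta$-solution of the shared system into a $\delta$-solution of the original.

**Definition 7.** Let $\mathcal M$ be a shared system with variables $s_1,\dots,s_m$. We identify variables with their indices. The term $[\mathcal M]_{\mathrm{AD}}$ is
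$$\mathrm c^{\mathrm p}\big(\wedge^{\mathrm p}(t_1,\dots,t_m),\ \vee^{\mathrm o}(f_1,\dots,f_R)\big),\qquad t_i=\vee^{\mathrm p}\big(\mathrm c^{\mathrm p}(a_{i0},d_{i0}),\mathrm c^{\mathrm p}(a_{i1},d_{i1})\big).\tag{1}$$
We call the $t_i$ *stages* and the actions $f_j$ *flags*. The flags and the decoration are defined in five steps.

1. *Weights.* Put
$$D=4m^{25},\qquad w_i=\sum_{h=0}^{24}i^hD^h+\sum_{j=1}^3[i\notin B_j]D^{24+j},\qquad S=3\sum_iw_i,\qquad T=2S+1.$$
A plan $Y$ has *level* $k_i=[d_{i0}\in Y]+2[d_{i1}\in Y]$ in stage $i$. A level vector $k$ has weight $W(k)=\sum_ik_iw_i$. It is a *test for $B$* if $k_i\in\{1,3\}$ on $B$ and $k_i=0$ elsewhere.

2. *Flags.* There is a *block flag* $f$ with $W_f=W$ for each integer $W\in[0,S]$ whose base-$D$ digit at $D^{25}$, $D^{26}$ or $D^{27}$ is zero. There is a *local flag* $f$ with $W_f=W(k)$ for each local constraint $(B,\pi)$ and each test $k$ for $B$. This determines $R$. Let $K$ be the least power of two with $K\ge16(2R+1)S^3$, and put
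$$\beta=1-1/K,\qquad\varepsilon=(S/K)^3,\qquad b_i=\beta^{w_i}.$$

3. *Stages.* Every $a_{ij}$ is certain and costs 1. Further,
$$\begin{aligned}\mathrm{cost}(d_{i0})&=2w_i,&\mathrm{pr}(d_{i0})&=2(1-b_i),\\ \mathrm{cost}(d_{i1})&=4w_i,&\mathrm{pr}(d_{i1})&=2b_i(1-b_i^2).\end{aligned}$$
Let $q_{ij}$ be the probability that $d_{ij}$ is false at level $k_i$, and put $\alpha_i(k_i)=(q_{i0}-q_{i1})/(q_{i0}+q_{i1})$. For a distribution $\mu$ that covers the variables with $k_i\ne0$, define
$$P_\mu(k)=\mathbb E_{s\sim\mu}\prod_{i:\,k_i\neq0}\big(1+\alpha_i(k_i)(-1)^{s_i}\big).$$

4. *Decoration of the flags.* Put $\rho_f=1$ for a block flag, and $\rho_f=P_\pi(k)$ for the local flag of $(B,\pi)$ and $k$. Let $n_0$ be the product of the numerators of all $\rho_f$, and let $n_1$ be the least power of two with $n_1\ge n_0/\varepsilon$. Put $\Lambda=n_0\lfloor n_1/n_0\rfloor/n_1\in[1-\varepsilon,1]$, and
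$$\mathrm{cost}(f)=2(T-W_f),\qquad\mathrm{pr}(f)=1-\Lambda\beta^{T-W_f}/\rho_f.$$

5. *Gain.* Let $G$ be an integer nearest to $(2K-1)\beta^{-T}$. Put $H=G\beta^T$ and $V=\Lambda H-m+2T$. Let $Y_0$ be the plan consisting only of the block flag with $W_f=0$.

We identify $s\in\{0,1\}^m$ with the plan $\{a_{1s_1},\dots,a_{ms_m}\}$, and call such a plan a *path*.

The construction works as follows. Each two units spent by the opponent multiply the success probability by about $\beta$. Because returns diminish, her best total expenditure is exactly $2T$. To spend this amount she needs one flag and a level vector of matching weight. The weight reveals which constraint is being tested, and the flag cancels the effect that the test has on the prescribed distribution. She therefore gains nothing against correct marginals, while some test gains against any incorrect one.

Any other expenditure loses an amount of order $1/K$. Pairwise uniformity ensures that correlations can repay only an amount of order $1/K^2$. The factor $\Lambda$ serves only to make all probabilities dyadic.

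**Theorem 1.** *Let $\mathcal M$ be a shared system whose constraints, including the blocks, have at most $\ell$ variables each. The decorated ADTerm $[\mathcal M]_{\mathrm{AD}}$ is computable in polynomial time. Its probabilities are dyadic, and $K$, $G$ and all costs are polynomially bounded integers. Moreover:*

1. *$\max_XU(X,Y_0)=V$, so the value is at most $V$.*
2. *Every pairwise uniform solution, played as a distribution on paths, guarantees $V$.*
3. *If a strategy of the proponent guarantees $V-\eta$, then $\mathcal M$ has a $\delta$-solution with $\delta=3(3K)^\ell\eta$. If $\eta=0$, the strategy is itself a solution.*

Now let $t$ be the term of the shared version of $\mathcal M(C,\theta)$. We *decode* a distribution on paths by taking the XORs of the shares and then the distribution of $u$ given $e=1$. The next theorem states that the mapping preserves both the answer and the strategies that achieve it.

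**Theorem 2.** *We have $\mathrm{val}(t)=V$ if and only if $\mathrm{val}(C)\ge\theta$. In that case, the decoded optimal strategies of the proponent are exactly the strategies that guarantee $\theta$ in $C$, and each of his optimal strategies uses at least $2^{6n}$ plans. Otherwise,*
$$V-\mathrm{val}(t)\ge2^{-\mathrm{poly}(N)}\big(\theta-\mathrm{val}(C)\big),$$
*where $N$ is the size of $(C,\theta)$.*

Together with Fact 1, this gives the main result.

**Corollary 1.** *For decorated ADTerms, it is EXP-complete to decide whether the value is at least a given rational. It is also EXP-complete to decide whether a given plan of the opponent is an optimal strategy. With the gain written in unary, both problems remain EXP-complete on each of the following classes:*

*(a) terms of shape (1) with costs in unary, in which all actions of the proponent are certain and cost 1;*

*(b) terms in which all costs are in $\{0,1\}$ and all probabilities are in $\{1/2,1\}$.*

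The error bounds above also give hardness of approximation.

**Corollary 2.** *Computing $\mathrm{val}(t)$ within additive error 1 is*

*(a) EXP-hard when the costs and the gain are integers in binary;*

*(b) NP-hard when they are integers in unary.*

*In particular, unless P = NP, additive error $\gamma G$ cannot be achieved in time polynomial in the input size and $1/\gamma$.*

One may prefer to treat costs as resource limits, so that every play has a binary outcome as in [14]. The same terms cover this variant.

**Corollary 3.** *Suppose that each player may use only plans within a given budget, and that the payoff is $\mathrm{succ}(X,Y)$. Deciding whether the value reaches a given rational is EXP-complete, even for terms of shape (1) with costs and budgets in unary.*

## 4 From ADTerms to Games

The reverse mapping is direct, because the payoff of two plans can be evaluated bottom-up.

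**Theorem 3.** *From a decorated ADTerm $t$ one can compute, in polynomial time, a circuit game $C$ and rationals $a>0$ and $b$ such that $\mathrm{val}(C)=a\cdot\mathrm{val}(t)+b$.*

Circuit games cannot be replaced here by extensive form games with perfect recall.

**Corollary 4.** *There is a constant $\gamma>0$ such that no algorithm running in time $O(2^{N^\gamma})$ on inputs of size $N$ computes the value of decorated ADTerms. Nor does such an algorithm translate them into two-player zero-sum extensive form games with perfect recall and the same value, even if chance moves and imperfect information are allowed.*

We finish with the cases in which one attribute is absent. Associate with $t$ a directed two-terminal series-parallel network. Each action is an arc. The operators $\wedge^{\mathrm p},\vee^{\mathrm o},\mathrm c^{\mathrm p}$ compose in series, and $\vee^{\mathrm p},\wedge^{\mathrm o},\mathrm c^{\mathrm o}$ compose in parallel. An arc of the proponent is *open* when its action is true, and an arc of the opponent is open when its action is false. By induction, the proponent is successful exactly when an open route joins the source to the sink.

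If all costs are zero, choosing every action is therefore dominant for both players, and the value is obtained bottom-up. If all actions are certain, the game is a flow problem of the kind studied in [5, 20].

**Theorem 4.** *Let all actions of a decorated ADTerm $t$ be certain. Then $\mathrm{val}(t)$ is the maximum of*
$$G\,|\phi|-\sum_{a\text{ of }\mathrm p}\mathrm{cost}(a)\,\phi(a)$$
*over source–sink flows $\phi$ of value $|\phi|\le1$ that satisfy $\phi(d)\le\mathrm{cost}(d)/G$ for every action $d$ of $\mathrm o$. Optimal strategies, each using linearly many plans, are computable in polynomial time.*

## 5 Conclusion

For simultaneous play on trees without repeated actions, costs and probabilities are each tractable alone. Together they make the threshold problem as hard as it is for arbitrary circuit games, even with unit or zero costs and fair coins. Every exact method for this model therefore needs superpolynomial time in the worst case.

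The polynomials in our reduction have very large degree, and we have not tried to lower it. The EXP lower bound also concerns high precision, as additive approximation of circuit games to inverse-polynomial error lies within the polynomial hierarchy [8]. Corollary 2 excludes a fully polynomial approximation scheme unless P = NP, but leaves open whether error $\gamma G$ is achievable in polynomial time for each fixed $\gamma$. We also leave open the case of a bounded number of uncertain actions, and the budget game with certain actions.

## A Appendix: proofs

### Proof (Lemma 1)

(a) Sample the inputs and evaluate $\Phi$. Choose all $g^0$ independently and uniformly, and let $g^1$ be the XOR of $g^0$ and the value of $g$. Define $\zeta_1,\zeta_2,\zeta_3$ by their equations. The equation for $l=4$ holds because
$$\bigoplus_{i,j}h^i\bar h^j=(h^0\oplus h^1)(\bar h^0\oplus\bar h^1).$$
Given the inputs, the pair $(h^{i_l},\bar h^{j_l})$ is uniform, and $\zeta_{l-1}$ is the XOR of the independent bit $g^0$ with a function of $h^0,\bar h^0$. So each required triple is uniform. The input and output constraints hold by construction.

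(b) The equation in each constraint fails with probability at most $\delta$. When none fails, induction over the gates shows that $g^0\oplus g^1$ is the value of $g$. The output equation then says that $\Phi$ is true. ∎

### Proof (Lemma 2)

Let $\lambda$ be a strategy with $\lambda_y:=\sum_x\lambda(x)C(x,y)\ge\theta$ for all $y$. Choose $(u,v)$ uniformly, and set $e=1$ with probability $\lambda(u)$. If $e\cdot C(u,v)=1$, set $z=1$ with probability $\theta/\lambda_v$. In all other cases set $z=0$. Then, for all $x,y$,
$$\Pr[u=x,v=y,e=1]=\lambda(x)/M^2,\qquad\Pr[v=y,z=1]=\theta/M^2.$$
Neither expression depends on $y$, so $(u,v+e)$ and $v+z$ are uniform. The bits $e,z$ have the required distributions. Put $v'=v+e$ and $v''=v+z$. Lemma 1(a) gives a solution, in which $u$ given $e=1$ has distribution $\lambda$.

Conversely, take a $\delta$-solution. Put $\delta'=(r+2)\delta$ and $E(x,y)=\Pr[u=x,v=y,e=1]$. Then
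$$\Pr[u=x,v+e=y]-\Pr[u=x,v=y]=E(x,y-1)-E(x,y).$$
By Lemma 1(b), the first probability is within $(r+1)\delta$ of $M^{-2}$. The second is within $\delta$ of $M^{-2}$. Consecutive values of $E(x,\cdot)$ thus differ by at most $\delta'$. The same reasoning applies to $v+z$, and we obtain
$$\Big|E(x,y)-\frac{\Pr[u=x,e=1]}M\Big|\le M\delta',\qquad\Big|\Pr[v=y,z=1]-\frac{\Pr[z=1]}M\Big|\le M\delta'.$$
Lemma 1(b) also gives $\Pr[v=y,z=1]\le\sum_xE(x,y)C(x,y)+r\delta$. Hence, for every $y$,
$$M\sum_x\Pr[u=x,e=1]\,C(x,y)\ \ge\ M\Pr[z=1]-M^3\delta'-M^2r\delta-M^4\delta'\ \ge\ \theta-4M^4\delta'.$$
If the last quantity is not positive, the claimed bound is trivial. Otherwise $0<M\Pr[e=1]\le1+M\delta$. Dividing shows that the distribution of $u$ given $e=1$ guarantees $\theta-5M^4\delta'$. The case $\delta=0$ completes the first statement. ∎

### Proof (Theorem 1)

*Weights.* The base-$D$ digits of $W(k)$ are $\sum_ik_ii^h$ for $0\le h\le24$, followed by $\sum_{i\notin B_j}k_i$ for $j=1,2,3$. Indeed, each of these numbers is at most $3m^{25}<D$. This has two consequences.

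- **(W1)** The digit of $W(k)$ at $D^{24+j}$ is zero if and only if $k$ vanishes outside $B_j$.
- **(W2)** If $k$ is a test for a local set $B$ and $W(k')=W(k)$, then $k'=k$.

For (W2), note that $\sum_ik'_iQ(i)=\sum_ik_iQ(i)$ for every polynomial $Q$ of degree at most 24. The choice $Q(x)=\prod_{l\in B}(x-l)^2$ shows that $k'$ vanishes outside $B$. The Lagrange polynomials on $B$ then give $k'=k$.

*Stages.* Fix $i$, and write $b=b_i$ and $x=1-b$. Then $1/K\le x\le w_i/K$ and $b\ge0.9$. With $\bar q_i=(q_{i0}+q_{i1})/2$, we have $q_{ij}=\bar q_i(1+\alpha_i(-1)^j)$. Direct calculation gives:

| $k_i$ | $\bar q_i$ | $\alpha_i(k_i)$ |
|---|---|---|
| 0 | $1$ | $0$ |
| 1 | $b$ | $-x/b$ |
| 2 | $b^2+x(1-b^2)$ | $xb(1+b)/\bar q_i$ |
| 3 | $b^3$ | $x(b^2+b-1)/b^3$ |

It follows that
$$|\alpha_i(k_i)|\le\frac{3w_i}K,\qquad\alpha_i(1)\le-\frac1{2K},\qquad\alpha_i(3)\ge\frac1{2K}.\tag{2}$$
Also, $\prod_i\bar q_i=\beta^{W(k)}\kappa(k)$, where $\kappa(k)=1$ if no level is 2, and $\kappa(k)\ge1+K^{-2}$ otherwise.

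If $\mu$ is pairwise uniform, the terms of degree one and two in the expansion of $P_\mu(k)$ vanish. Since $\sum_i|\alpha_i|\le S/K\le1$,
$$|P_\mu(k)-1|\le\sum_{j\ge3}\frac{(S/K)^j}{j!}\le\varepsilon.\tag{3}$$
In particular, $|\rho_f-1|\le\varepsilon$ for every flag.

*The decoration is valid.* The choices of $K$ and $G$, together with $\beta^T\ge1-T/K\ge1/2$, give
$$(2R+1)\varepsilon\le\frac1{16K^2},\qquad|H-(2K-1)|\le\frac12,\qquad G\le4K.\tag{4}$$
For a flag, $0<\Lambda\beta^{T-W_f}\le\beta<1-\varepsilon\le\rho_f$, so $\mathrm{pr}(f)\in(0,1)$. Clearly $\mathrm{pr}(d_{ij})\in(0,1)$ too. All these probabilities are dyadic, because $\beta$ and $\Lambda/\rho_f$ are.

The number $S$ is polynomial in $m$. There are at most $S+1$ block flags, and at most $2^{12}$ local flags per constraint. Thus $R$, $K$, $G$, all costs and all exponents of $\beta$ are polynomially bounded, and the construction takes polynomial time.

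*The payoff.* Let $\mu$ be a distribution on paths. Let $Y$ have level vector $k$ and flag set $F$. Its cost is $2Z$, where $Z=W(k)+\sum_{f\in F}(T-W_f)$. By independence,
$$\mathrm{succ}(\mu,Y)=\beta^Z\Gamma,\qquad U(\mu,Y)=G\beta^Z\Gamma-m+2Z,\qquad\Gamma=\kappa(k)P_\mu(k)\prod_{f\in F}\frac\Lambda{\rho_f}.\tag{5}$$

*Item 1.* If $X$ contains an action of every stage, then $U(X,Y_0)=\Lambda H-|X|+2T$. Otherwise $U(X,Y_0)\le2T\le V-1$, since $\Lambda H\ge m+1$. So, against $Y_0$, every path earns $V$ and every other plan earns at most $V-1$.

*Item 2.* Let $\mu$ be a pairwise uniform solution, and let $Y$ be any plan. By (3) and (4),
$$\Gamma\ge(1-\varepsilon)^{2R+1}\ge1-\frac1{16K^2}.\tag{6}$$

First suppose that $Z\ne T$. The function $\psi(Z)=G\beta^Z+2Z$ is convex, and (4) gives
$$\psi(T+1)-\psi(T)=2-\frac HK\ge\frac1{2K},\qquad\psi(T-1)-\psi(T)=\frac H{K-1}-2\ge\frac1{2K}.$$
As $Z$ is an integer, $\psi(Z)\ge H+2T+1/(2K)$. Therefore
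$$U(\mu,Y)\ge\psi(Z)-m-\frac G{16K^2}\ge H+2T-m+\frac1{4K}>V.$$

Now suppose that $Z=T$. A plan without flags has $Z\le S<T$, and a plan with at least two flags has $Z\ge2(T-S)>T$. So $F=\{f\}$ and $W(k)=W_f$. If some level is 2, then
$$\Gamma\ge\Lambda(1+K^{-2})(1-2\varepsilon)\ge\Lambda.$$
Otherwise $\kappa(k)=1$, and there are two cases.

- If $f$ is a block flag, then $k$ vanishes outside some block by (W1). Since $\mu$ is uniform on that block, $P_\mu(k)=1=\rho_f$.
- If $f$ is a local flag, then $k$ is the test defining $f$ by (W2). Hence $P_\mu(k)=P_\pi(k)=\rho_f$.

Thus $\Gamma\ge\Lambda$ whenever $Z=T$, and so $U(\mu,Y)\ge V$.

*Item 3.* Suppose that a strategy guarantees $V-\eta$. By the proof of item 1, it puts mass at most $\eta$ on plans other than paths. Move this mass to a fixed path. Each payoff drops by at most $(G+m)\eta$, so the resulting distribution $\mu$ guarantees $V-5K\eta$.

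Fix a constraint $(B,\pi)$, either local or a block. For each test $k$ for $B$, there is a flag with $W_f=W(k)$ and $\rho_f=P_\pi(k)$. For a block, this follows from (W1) and $P_\pi(k)=1$. The plan with levels $k$ and this flag has $Z=T$. By (5),
$$\Delta(k):=P_\mu(k)-P_\pi(k)\ge-\frac{5K\eta\,P_\pi(k)}{\Lambda H}\ge-3\eta.\tag{7}$$

For $J\subseteq B$, let $\gamma_J$ be the expectation of $(-1)^{\sum_{i\in J}s_i}$ under $\mu$ minus its expectation under $\pi$. Then $\gamma_\emptyset=0$ and
$$\Delta(k)=\sum_{J\subseteq B}\gamma_J\prod_{i\in J}\alpha_i(k_i).$$
Choose a random test for $B$, with independent levels such that $\mathbb E\,\alpha_i=0$. The signs in (2) make this possible. Then $\mathbb E\,\Delta=0$, and (7) gives $\mathbb E|\Delta|\le6\eta$.

Moreover, $\mathbb E\,\alpha_i^2=|\alpha_i(1)|\,\alpha_i(3)$, so $|\alpha_i|/\mathbb E\,\alpha_i^2\le2K$ by (2). By independence,
$$|\gamma_J|=\Big|\mathbb E\Big[\Delta\prod_{i\in J}\frac{\alpha_i}{\mathbb E\,\alpha_i^2}\Big]\Big|\le6\eta(2K)^{|J|}.$$
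By Fourier inversion, the total variation distance between $\pi$ and the marginal of $\mu$ on $B$ is at most
$$\frac12\sum_J|\gamma_J|\le3\eta(2K+1)^{|B|}\le3(3K)^\ell\eta.$$
When $\eta=0$, no mass was moved, so the original strategy is a solution. ∎

### Proof (Theorem 2)

Suppose that $\lambda$ guarantees $\theta$ in $C$. Lemma 2 and splitting give a pairwise uniform solution of the shared system that decodes to $\lambda$. By Theorem 1, this solution is optimal and $\mathrm{val}(t)=V$.

Conversely, if $\mathrm{val}(t)=V$, every optimal strategy is a solution by Theorem 1. By Lemma 2, it decodes to a strategy guaranteeing $\theta$. It is uniform on the $6n$ shares of $(u,v)$, so it uses at least $2^{6n}$ plans.

Finally, apply Theorem 1 with $\eta=V-\mathrm{val}(t)$ and $\ell=m$, take XORs, and apply Lemma 2. This gives
$$\theta-\mathrm{val}(C)\le15(r+2)M^4(3K)^m\,\eta.$$
The coefficient of $\eta$ is at most $2^{\mathrm{poly}(N)}$. ∎

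### Proof (Corollary 1)

Both problems are in EXP, since one can write down the payoff matrix and solve it by linear programming. By Theorem 1, the plan $Y_0$ is optimal exactly when $\mathrm{val}(t)\ge V$. Fact 1 and Theorem 2 therefore prove (a).

For (b), call an opponent's action with cost 0 and probability $1/2$ a *coin*. For dyadic $x\in(0,1)$, define a term $\langle x\rangle$, using a fresh coin at each step:
$$\langle x\rangle=\begin{cases}\text{coin}&\text{if }x=1/2,\\ \wedge^{\mathrm o}(\text{coin},\langle2x\rangle)&\text{if }x<1/2,\\ \vee^{\mathrm o}(\text{coin},\langle2x-1\rangle)&\text{if }x>1/2.\end{cases}$$
Its size is linear in the bit length of $x$. When all its coins are chosen, it is true with probability $x$.

Replace each action $d$ of the opponent in (1) by the conjunction of $\langle\mathrm{pr}(d)\rangle$ and $\mathrm{cost}(d)$ fresh certain actions of cost 1. The new term has polynomial size. Every plan of the opponent is weakly dominated by one that chooses all coins and, for each $d$, either all or none of its unit actions. These plans correspond to the original ones and have the same payoffs. The value and the optimality of $Y_0$ are thus preserved. ∎

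### Proof (Corollary 2)

(a) Take an EXP-complete language and its proof system from Fact 3. On an input of length $N$, let the query tuples and answer tuples be bit strings of fixed lengths, with $Q$ and $A$ possible values. Define a game whose rows are pairs $(q,a)$ of such tuples. It has two kinds of columns.

- For a set $I$ of provers, query tuples $q',q''$ that agree on $I$, and answers $b$ for $I$, there is a column with payoff $[q=q',a_I=b]-[q=q'',a_I=b]$.
- For each random string of the verifier, there is a column with payoff $-1$ if that string produces the query $q$ and rejects $a$, and payoff 0 otherwise.

Strings that encode no column have payoff 0. For a member of the language, a uniform query with honest answers guarantees 0.

Now suppose that a row distribution guarantees $-\gamma$, where $\gamma=2^{-\nu(N)}/(8QA)$. The columns with $I=\emptyset$ show that the probabilities of any two queries differ by at most $\gamma$. So each is at least $1/(2Q)$. For queries that agree on $I$, the conditional probabilities of $a_I=b$ then differ by at most $4Q\gamma$. The conditional answer distributions therefore form a $2QA\gamma$-no-signaling strategy. It is rejected with probability at most $2Q\gamma\le1/4$, so the input is a member.

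Non-members thus have value below $-\gamma$. Add 1 to all payoffs and apply the conversion in the proof of Theorem 3 with $h=1$. The resulting circuit game has value at least $1/2$ for members, and below $1/2-\gamma/2$ for non-members. By Theorem 2 with $\theta=1/2$, either $\mathrm{val}(t)=V$ or $\mathrm{val}(t)\le V-2^{-\mathrm{poly}(N)}$, respectively. Multiplying the gain and all costs by a suitable integer $2^{\mathrm{poly}(N)}$ makes the gap at least 3.

(b) Given a circuit $\Phi$, form the system $\mathcal L(\Phi)$ with free inputs and empty blocks. Let $r$ be its number of constraints, and let $t$ be the term of its shared version. If $\Phi$ is satisfiable, then $\mathrm{val}(t)=V$ by Lemma 1(a) and Theorem 1. Otherwise, Lemma 1(b) excludes $\delta$-solutions with $\delta<1/r$. Theorem 1 with $\ell=12$ then gives
$$V-\mathrm{val}(t)\ge\frac1{3r(3K)^{12}}.$$
Multiplying the gain and costs by the polynomially bounded integer $9r(3K)^{12}$ makes the gap at least 3. The last statement of the corollary follows by taking $\gamma=1/G$ for the scaled gain $G$. ∎

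### Proof (Corollary 3)

Membership in EXP is as before. For hardness, use the term of Theorem 2, with budgets $m$ for the proponent and $2T$ for the opponent, and threshold $\Lambda\beta^T$. An affordable plan of the proponent that is not a path misses a stage and never succeeds. We may therefore restrict him to paths.

Let $\mu$ be a pairwise uniform solution. Against a plan with $Z<T$, (5) and (6) give a success probability of at least $\beta^{T-1}(1-1/(16K^2))\ge\beta^T$. Against a plan with $Z=T$, we showed that $\Gamma\ge\Lambda$. So $\mu$ guarantees the threshold.

Conversely, all plans used in (7) cost exactly $2T$. A distribution on paths that guarantees the threshold therefore satisfies (7) with $\eta=0$. By the argument following (7), it is a solution. Lemma 2 and Fact 1 finish the proof. ∎

### Proof (Theorem 3)

Since no action is repeated, $\mathrm{succ}(X,Y)$ is computable bottom-up in polynomial time. It is a multilinear polynomial in the probabilities, with integer coefficients. Let $L$ be the product of the denominators of all numbers in the decoration, and let $A$ be the total cost of the proponent's actions. Then $U'=L(U+A)$ takes integer values in $[0,2^h]$, for a polynomially bounded $h$.

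Let each player choose a plan and an $h$-bit number, padding the two encodings to equal length. For numbers $i$ and $j$, the circuit outputs 1 exactly when
$$(i+j)\bmod2^h<U'(X,Y).$$
Either player can make the expected output equal to $U'(X,Y)/2^h$ by choosing the number uniformly and independently of the plan. Hence $\mathrm{val}(C)=L(\mathrm{val}(t)+A)/2^h$. ∎

### Proof (Corollary 4)

By the time hierarchy theorem, some language in EXP is not decidable in time $O(2^n)$. Corollary 1 reduces it in polynomial time to the value problem on terms of size $O(n^c)$, for some constant $c$. Take $\gamma=1/(2c)$. Either kind of algorithm, combined with Fact 2 in the second case, would decide the language in time $2^{O(\sqrt n)}$. This is a contradiction. ∎

### Proof (Theorem 4)

Let $\phi$ be an optimal flow, with objective value $F$, and decompose it into source–sink routes. The proponent picks each route with probability equal to its flow and chooses his actions on it. With the remaining probability he chooses nothing. Against any $Y$, he succeeds with probability at least
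$$|\phi|-\sum_{d\in Y}\phi(d)\ge|\phi|-\mathrm{cost}(Y)/G.$$
This strategy therefore guarantees $F$.

By linear programming duality, there are $\lambda\ge0$ and lengths $\ell_d\ge0$ for the opponent's arcs with
$$\lambda+\sum_d\ell_d\,\mathrm{cost}(d)/G=F,$$
such that every route has length at least $G-\lambda$ when each arc $a$ of the proponent has length $\mathrm{cost}(a)$.

Let $\mathrm{dist}$ denote distance from the source, and draw $\xi$ uniformly from $[0,G)$. Say that an arc $(x,y)$ *crosses* if $\mathrm{dist}(x)\le\xi<\mathrm{dist}(y)$. This has probability at most the length of the arc divided by $G$. The opponent chooses all her crossing arcs, at expected cost at most $F-\lambda$.

Except with probability at most $\lambda/G$, the number $\xi$ is smaller than the distance to the sink. In that case every route has a crossing arc, and a plan $X$ can succeed only if one of its own arcs crosses. Its success probability is thus at most $(\lambda+\mathrm{cost}(X))/G$, and its expected payoff is at most $F$.

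Both linear programs have polynomial size in arc–node form. The flow decomposes into linearly many routes, and the set of crossing arcs changes at only linearly many values of $\xi$. ∎
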